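\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\HH{\mathrm{H}}
\def\F{\mathrm{F}}
\def\ui{\mathrm{ui}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\allowdisplaybreaks
\numberwithin{equation}{section}

\title{Optimal Bounds for Approximate Extremal Eigenspaces\\ and Orthonormal Polar Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

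\maketitle

\begin{abstract}
We show that any approximation to a top eigenspace of a Hermitian matrix can be replaced by one built from
independent plane rotations. The residual of the replacement is at least as large in every unitarily invariant norm,
while its canonical angles and trace error are no larger. As a result we determine, for each individual matrix and each
Frobenius norm of the residual, the least possible Frobenius distance to an invariant subspace of the same dimension
and the least possible trace error. This gives the optimal form of a recent residual bound of R.-C.~Li.
Under an eigenvalue gap we also sharpen the accompanying upper bound on the distance.
Corresponding results are proved for the orthonormal polar factor of a tall matrix of full column rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study two trace maximization problems. One is solved by a top eigenspace of a Hermitian matrix,
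and the other by the orthonormal polar factor of a tall matrix. For both we look for the exact relations, for a given matrix,
between different measures of the quality of an approximate solution.

Let $H\in\bbC^{n\times n}$ be Hermitian with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. Let $P,P_*\in\bbC^{n\times k}$
have orthonormal columns, where $1\le k<n$ and $P_*$ spans a \emph{top eigenspace}, that is, an invariant subspace
belonging to $\lambda_1,\ldots,\lambda_k$. The residual norm, the distance and the trace error are
\begin{equation}\label{eq:three}
\begin{gathered}
\rho=\|HP-P(P^{\HH}HP)\|_{\F},\qquad d=\|\sin\Theta(\cR(P),\cR(P_*))\|_{\F},\\
\eta=\tr(P_*^{\HH}HP_*)-\tr(P^{\HH}HP).
\end{gathered}
\end{equation}
Li \cite[Theorem~3.1]{li26} showed that, when $\lambda_k>\lambda_{k+1}$,
\begin{equation}\label{eq:Li}
\frac{\rho}{\lambda_1-\lambda_n}\le d\le\sqrt{\frac{\eta}{\lambda_k-\lambda_{k+1}}}.
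\end{equation}
The first inequality is the new part of that theorem, and it remains true with any $k$-dimensional invariant subspace in place
of $\cR(P_*)$. The second goes back to Kova\v{c}-Striko and Veseli\'c \cite{kove}.
Bounds of the same type for the polar factor are given in \cite[Theorem~4.1]{li26}.
Both theorems are used in the convergence theory of \cite{li23}.

The closest other results that we know involve the spectral spread $\Delta_i=\lambda_i-\lambda_{n+1-i}$
of Knyazev and Argentati \cite{knar}. Write $\theta_i$ for the canonical angles in decreasing order.
The block and commutator inequalities of Massey, Stojanoff and Z\'arate \cite[Theorems~4.1 and~4.4]{msz},
the latter applied to $H$ and $PP^{\HH}-P_*P_*^{\HH}$, bound every unitarily invariant norm of the residual by
\begin{equation}\label{eq:MSZ}
\tfrac12\|\diag(\Delta_i)\|_{\ui}\qquad\mbox{and by}\qquad\|\diag(\Delta_i\sin\theta_i)\|_{\ui}.
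\end{equation}
Alimisis and Vandereycken \cite[Lemma~5]{alva} proved $\rho^2\le\Delta_1\eta$ for real matrices.
For $k=1$, the variance inequality of Bhatia and Davis \cite{bhda} gives $\rho^2\le\eta(\Delta_1-\eta)$.

Our main result, Theorem~\ref{thm:main}, needs no eigenvalue gap and no smallness assumption.
It shows that the largest residual under upper bounds on the angles, the distance and the trace error
is obtained by rotating the $i$th eigenvector towards the $(n+1-i)$th, separately for each $i$.
It has the following consequences.
\begin{itemize}
\item For each $H$ and each possible value of $\rho$, we find the exact minimum of the Frobenius distance
      from $\cR(P)$ to the set of all $k$-dimensional invariant subspaces, and the exact minimum of $\eta$
      (Theorem~\ref{thm:lower}). Whenever $\rho>0$, these are strictly stronger than the first inequality
      in \eqref{eq:Li} and than $\rho^2\le\Delta_1\eta$, respectively.
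\item For a top eigenspace, the factors $\frac12$ and $\sin\theta_i$ in \eqref{eq:MSZ} can both be replaced by
      $\frac12\sin(\min\{2\theta_i,\pi/2\})$ (Corollary~\ref{cor:sin2}). The resulting bound is attained for each $H$ and
      all admissible angles up to $\pi/4$.
\end{itemize}
The main new ingredient is a maximal inequality for the eigenvalues of nested principal submatrices of an orthogonal
projector, Lemma~\ref{lm:key}(d).

When $\lambda_k>\lambda_{k+1}$, we also bound $d$ from above using $\eta$ and $\rho$ together
(Theorem~\ref{thm:upper}). This can improve the second inequality in \eqref{eq:Li} by a factor approaching
$[(\lambda_1-\lambda_n)/(\lambda_k-\lambda_{k+1})]^{1/2}$.
For the polar factor of a tall matrix $B$ of full column rank, we give bounds that are optimal for each $B$
(Theorem~\ref{thm:polar-opt}). When $P^{\HH}B$ is positive semidefinite, we also find the worst error in $P$, over all such $B$,
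for prescribed angles below $\pi/2$ (Theorem~\ref{thm:aligned}).

Section~\ref{sec:angles} recalls canonical angles and proves the lemma on projectors.
Eigenspaces are treated in Section~\ref{sec:eig} and polar factors in Section~\ref{sec:polar}.
Section~\ref{sec:concl} lists the questions left open.

{\bf Notation.}
Throughout, $1\le k<n$ and
$$
m=\min\{k,n-k\},\qquad h(x)=\sqrt{x(1-x)},\qquad a_+=\max\{a,0\}.
$$
The function $h$ is concave on $[0,1]$ and strictly increasing on $[0,\frac12]$, and $h(1-x)=h(x)$.
We write $\STM{k}{n}=\{P\in\bbC^{n\times k}:P^{\HH}P=I_k\}$, and $\cR(A)$ for the column space of $A$.
Positive definiteness and semidefiniteness are denoted by $A\succ0$ and $A\succeq0$.
Singular values $\sigma_i(A)$, and eigenvalues $\lambda_i(A)$ of a Hermitian matrix, are listed in decreasing order.
The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$.
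A general unitarily invariant norm is $\|\cdot\|_{\ui}$, with matrices padded by zeros where sizes differ.
We use Cauchy's interlacing theorem and two facts due to Ky Fan (see \cite{bhatia}): each sum
$\sum_{i\le j}\sigma_i(\cdot)$ is a norm, and an inequality between two matrices in all these norms
holds in every unitarily invariant norm.

\section{Canonical angles between subspaces}\label{sec:angles}

For $X,Y\in\STM{k}{n}$, the canonical angles $\pi/2\ge\theta_1\ge\cdots\ge\theta_k\ge0$ between $\cX=\cR(X)$ and
$\cY=\cR(Y)$ are given by $\cos\theta_i=\sigma_{k+1-i}(X^{\HH}Y)$. Equivalently,
$\sin\theta_i=\sigma_i((I-YY^{\HH})X)$. Hence $\theta_i=0$ for $i>m$, and we call a decreasing list of $k$ angles in $[0,\pi/2]$
with this property \emph{admissible}. With $\Theta(\cX,\cY)=\diag(\theta_1,\ldots,\theta_k)$, set
$$
\dist_2(\cX,\cY)=\|\sin\Theta(\cX,\cY)\|_2,\qquad \dist_{\F}(\cX,\cY)=\|\sin\Theta(\cX,\cY)\|_{\F}.
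$$

We need to compare one subspace with a whole chain of subspaces. Fix $P\in\STM{k}{n}$ and a unitary matrix
$U=[u_1,\ldots,u_n]$. For $0\le r\le n$ put
\begin{equation}\label{eq:blocks}
E_r=\sum_{j=1}^ru_ju_j^{\HH},\qquad
\Pi=U^{\HH}PP^{\HH}U=\begin{bmatrix}G_r&F_r\\F_r^{\HH}&K_r\end{bmatrix},\quad G_r\in\bbC^{r\times r}.
\end{equation}
The eigenvalues of $G_r$ lie in $[0,1]$, and its nonzero eigenvalues are those of $P^{\HH}E_rP$.
We \emph{fold} each eigenvalue $\mu$ of $G_r$ to $\min\{\mu,1-\mu\}$, append $n-r$ zeros, and sort the result as
$$
\tfrac12\ge\xi^{(r)}_1\ge\xi^{(r)}_2\ge\cdots\ge\xi^{(r)}_n\ge0.
$$
The vector $\xi^{(r)}$ depends only on $P$ and $E_r$, and $\xi^{(0)}=\xi^{(n)}=0$.

For a set $J\subset\{1,\ldots,n\}$ of $k$ indices, let $\cU_J$ be the span of $\{u_j:j\in J\}$, and let $\theta_i$ be the
angles between $\cR(P)$ and $\cU_J$. Denote by $\Pi[J]$ the principal submatrix of $\Pi$ indexed by $J$.
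By the definition of the angles,
\begin{equation}\label{eq:sub}
\begin{aligned}
&\mbox{the eigenvalues of $\Pi[J]$ are $\cos^2\theta_1,\ldots,\cos^2\theta_k$,}\\
&\mbox{the nonzero eigenvalues of $\Pi[J^c]$ are the nonzero numbers $\sin^2\theta_i$.}
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:key}
In the setting above, the following hold for $0\le r\le n$.
\begin{enumerate}[{\rm (a)}]
\item $\xi_i^{(r)}=0$ for $i>\min\{r,n-r,m\}$, and $\sigma_i\big((I-PP^{\HH})E_rP\big)=h(\xi^{(r)}_i)$ for $i\le k$.
\item $\sum_i\xi_i^{(r)}\le\min\{r,k\}-\tr(G_r)$.
\item If $J=\{1,\ldots,k\}$, then $\xi_i^{(r)}\le\sin^2\theta_i$ for $i\le k$.
\item For every set $J$ of $k$ indices, $\xi_1^{(r)}\le\sin^2\theta_1$ and
      \begin{equation}\label{eq:maximal}
      \sum_{i=1}^m\ \max_{0\le r\le n}\xi_i^{(r)}\le\sum_{i=1}^k\sin^2\theta_i.
      \end{equation}
\end{enumerate}
\end{lemma}

In \eqref{eq:maximal} the maximum may be attained at a different $r$ for each $i$. This is what will allow us
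to treat invariant subspaces belonging to an arbitrary part of the spectrum.

\begin{proof}
From $\Pi^2=\Pi$ we get
\begin{equation}\label{eq:idem}
G_r-G_r^2=F_rF_r^{\HH},\qquad K_r-K_r^2=F_r^{\HH}F_r.
\end{equation}
So $\xi^{(r)}$ has exactly $\rank(F_r)$ nonzero entries. The $r\times(n-r)$ matrix $F_r$ is a submatrix of both $\Pi$ and $\Pi-I$,
whose ranks are $k$ and $n-k$. This proves the first claim in (a).
With $N=P^{\HH}E_rP$, the Gram matrix of $(I-PP^{\HH})E_rP$ is $N-N^2$.
Since $N$ and $G_r$ have the same nonzero eigenvalues, the second claim follows.

For (b), let $q=\min\{r,k\}$. At most $q$ eigenvalues of $G_r$ are nonzero, and therefore
$\sum_i\xi_i^{(r)}\le\sum_{i\le q}[1-\lambda_i(G_r)]=q-\tr(G_r)$.

For (c), suppose first that $r\le k$. A folded eigenvalue is at most $1-\mu$, so interlacing and \eqref{eq:sub} give
$$
\xi_i^{(r)}\le\lambda_i(I_r-G_r)\le\lambda_i(I_k-G_k)=\sin^2\theta_i\qquad(i\le r).
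$$
Now let $r>k$. By \eqref{eq:idem}, $G_r$ and $K_r$ have the same nonzero folded eigenvalues. Thus
$$
\xi_i^{(r)}\le\lambda_i(K_r)\le\lambda_i(K_k)=\sin^2\theta_i\qquad(i\le\min\{n-r,k\}).
$$
In both cases the remaining entries of $\xi^{(r)}$ vanish by (a).

For the first claim in (d), let $q$ now be the number of indices in $J\cap\{1,\ldots,r\}$.
The matrix $G_r$ shares a principal submatrix of order $q$ with $\Pi[J]$, and one of order $r-q$ with $\Pi[J^c]$.
By interlacing and \eqref{eq:sub}, the $q$ largest eigenvalues of $G_r$ are at least $\cos^2\theta_1$,
and the other $r-q$ are at most $\sin^2\theta_1$. Hence every folded eigenvalue is at most $\sin^2\theta_1$.

To prove \eqref{eq:maximal}, we bound the total variation of $r\mapsto\xi^{(r)}$.
Let $p_r$ be the $r$th diagonal entry of $\Pi$, and let $\mu^{(r)}\in\bbR^r$ list the eigenvalues of $G_r$ in decreasing order.
Interlacing says that, entry by entry,
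$$
(\mu^{(r-1)},0)\le\mu^{(r)}\le(1,\mu^{(r-1)}).
$$
Because $\tr(G_r)-\tr(G_{r-1})=p_r$, the $\ell_1$ distances between these vectors are
$$
\|\mu^{(r)}-(\mu^{(r-1)},0)\|_1=p_r,\qquad\|(1,\mu^{(r-1)})-\mu^{(r)}\|_1=1-p_r.
$$
Folding is $1$-Lipschitz and sends both $0$ and $1$ to $0$. Sorting two vectors in decreasing order does not increase
their $\ell_1$ distance. Each of the two identities therefore bounds the distance from $\xi^{(r)}$ to $\xi^{(r-1)}$, and
$$
\|\xi^{(r)}-\xi^{(r-1)}\|_1\le\min\{p_r,1-p_r\}\qquad(1\le r\le n).
$$
For fixed $i$, the sequence $\xi_i^{(0)},\ldots,\xi_i^{(n)}$ starts and ends at $0$, so its total variation is at least twice its
maximum. Summing over $i$ and using \eqref{eq:sub}, we obtain
$$
2\sum_i\max_r\xi_i^{(r)}\le\sum_{r=1}^n\min\{p_r,1-p_r\}
\le\sum_{r\in J}(1-p_r)+\sum_{r\notin J}p_r=2\sum_{i=1}^k\sin^2\theta_i,
$$
which is \eqref{eq:maximal}.
\end{proof}

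\section{Extremal Eigenspace}\label{sec:eig}

Let $H$ be Hermitian, with orthonormal eigenvectors $u_1,\ldots,u_n$ belonging to $\lambda_1\ge\cdots\ge\lambda_n$, and let
$P_*=[u_1,\ldots,u_k]$. Every top eigenspace is $\cR(P_*)$ for some such basis. Write
$$
\Res(P)=HP-P(P^{\HH}HP),\qquad\eta(P)=\tr(P_*^{\HH}HP_*)-\tr(P^{\HH}HP),
$$
and, for $1\le i\le m$,
$$
\Delta_i=\lambda_i-\lambda_{n+1-i},\qquad\gamma_i=\lambda_{k+1-i}-\lambda_{k+i}.
$$
Then $\Delta_1\ge\cdots\ge\Delta_m\ge0$ and $0\le\gamma_1\le\cdots\le\gamma_m$.

For $x\in[0,1]^m$, let $P_x\in\STM{k}{n}$ be obtained from $P_*$ by replacing its $i$th column with
$$
\sqrt{1-x_i}\,u_i+\sqrt{x_i}\,u_{n+1-i}\qquad(1\le i\le m).
$$
The columns of $P_x$ lie in mutually orthogonal invariant subspaces of dimension at most two.
Computing in each of them shows that, apart from zeros,
\begin{equation}\label{eq:model}
\begin{aligned}
&\mbox{the squared sines of the angles between $\cR(P_x)$ and $\cR(P_*)$ are the $x_i$,}\\
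&\mbox{the singular values of $\Res(P_x)$ are the $\Delta_ih(x_i)$,}
\end{aligned}
\end{equation}
and that $\eta(P_x)=\sum_{i=1}^m\Delta_ix_i$.

\begin{theorem}\label{thm:main}
Let $H\in\bbC^{n\times n}$ be Hermitian and $P\in\STM{k}{n}$. There is a vector $x\in[0,\frac12]^m$
with all of the following properties.
\begin{enumerate}[{\rm (a)}]
\item $\|\Res(P)\|_{\ui}\le\|\Res(P_x)\|_{\ui}$ for every unitarily invariant norm.
\item $\eta(P_x)\le\eta(P)$.
\item $x_i\le\sin^2\theta_i(\cR(P),\cR(P_*))$ for $1\le i\le m$.
\item For every $k$-dimensional invariant subspace $\cX$ of $H$,
      $$
      \max_i x_i\le\dist_2(\cR(P),\cX)^2,\qquad\sum_{i=1}^mx_i\le\dist_{\F}(\cR(P),\cX)^2.
      $$
\end{enumerate}
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:angles} with $U=[u_1,\ldots,u_n]$.
Put $w_r=\lambda_r-\lambda_{r+1}\ge0$. Summation by parts gives
\begin{equation}\label{eq:layers}
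H=\lambda_nI+\sum_{r=1}^{n-1}w_rE_r,\qquad\Delta_i=\sum_{r=i}^{n-i}w_r.
\end{equation}
With $P$ and $P_*$ held fixed, $\Res(P)$ and $\eta(P)$ are linear in $H$ and vanish for $H=I$. Hence
\begin{align}
\Res(P)&=\sum_{r=1}^{n-1}w_r(I-PP^{\HH})E_rP,\label{eq:res-layers}\\
\eta(P)&=\sum_{r=1}^{n-1}w_r\big[\min\{r,k\}-\tr(G_r)\big].\label{eq:eta-layers}
\end{align}
Define $x_i=0$ if $\Delta_i=0$, and otherwise
\begin{equation}\label{eq:x}
x_i=\frac1{\Delta_i}\sum_{r=i}^{n-i}w_r\,\xi_i^{(r)}.
\end{equation}
By \eqref{eq:layers} this is a weighted average, so
\begin{equation}\label{eq:x-max}
0\le x_i\le\max_r\xi_i^{(r)}\le\tfrac12.
\end{equation}

Apply the triangle inequality for the Ky Fan norms to \eqref{eq:res-layers}. Lemma~\ref{lm:key}(a) and the concavity of $h$
give, for $1\le j\le k$,
$$
\sum_{i=1}^j\sigma_i(\Res(P))\le\sum_{i=1}^{\min\{j,m\}}\ \sum_{r=i}^{n-i}w_r\,h(\xi_i^{(r)})
\le\sum_{i=1}^{\min\{j,m\}}\Delta_ih(x_i).
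$$
By \eqref{eq:model}, the last sum is at most the sum of the $j$ largest singular values of $\Res(P_x)$. This proves (a).
Next, Lemma~\ref{lm:key}(a,b) and \eqref{eq:eta-layers} give
$$
\eta(P_x)=\sum_{i=1}^m\Delta_ix_i=\sum_{r=1}^{n-1}w_r\sum_i\xi_i^{(r)}\le\eta(P),
$$
which is (b). Item (c) follows from \eqref{eq:x-max} and Lemma~\ref{lm:key}(c).

For (d), observe that only indices $r$ with $\lambda_r>\lambda_{r+1}$ contribute to \eqref{eq:x}. For these, $E_r$ is a spectral
projector of $H$. Thus $x$ does not depend on the choice of the eigenvectors.
Given $\cX$, we may choose them so that $\cX=\cU_J$ for some $J$.
Then (d) follows from \eqref{eq:x-max} and Lemma~\ref{lm:key}(d).
\end{proof}

The $\sin2\Theta$ theorem of Davis and Kahan \cite{daka} bounds doubled angles by the residual.
Our first consequence goes in the opposite direction.

\begin{corollary}\label{cor:sin2}
Let $\theta_i$ be the angles between $\cR(P)$ and a top eigenspace of $H$, and put $\hat\theta_i=\min\{\theta_i,\pi/4\}$.
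For every unitarily invariant norm,
\begin{equation}\label{eq:sin2}
\|\Res(P)\|_{\ui}\le\tfrac12\big\|\diag\big(\Delta_1\sin2\hat\theta_1,\ldots,\Delta_m\sin2\hat\theta_m\big)\big\|_{\ui}.
\end{equation}
For each $H$ and all admissible angles with $\theta_1\le\pi/4$, some $P$ with these angles gives equality in all these norms at once.
\end{corollary}

\begin{proof}
The vector in Theorem~\ref{thm:main} satisfies $x_i\le\sin^2\hat\theta_i\le\frac12$, so $h(x_i)\le\frac12\sin2\hat\theta_i$.
Now use item (a) and \eqref{eq:model}. For equality take $P=P_y$ with $y_i=\sin^2\theta_i$.
\end{proof}

For other invariant subspaces, neither \eqref{eq:sin2} nor the angle-by-angle comparison in Theorem~\ref{thm:main}(c) need hold.

\begin{example}\label{ex:interior}
Let $H=\diag(1,1,0,0)$ and $P=2^{-1/2}[I_2,I_2]^{\HH}$, and let $\cX$ be spanned by the first and third coordinate vectors.
The angles between $\cR(P)$ and $\cX$ are $\pi/2$ and $0$, while both singular values of $\Res(P)$ equal $\frac12$.
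So \eqref{eq:sin2} fails for $\cX$. Item (a) of Theorem~\ref{thm:main} forces $x=(\frac12,\frac12)$, and then
$$
\sum_ix_i^{p/2}=2^{1-p/2}>1=\sum_i\sin^p\theta_i\qquad(1\le p<2).
$$
Thus item (d) is false for every Schatten $p$-norm with $p<2$.
\end{example}

We now give the optimal form of the first inequality in \eqref{eq:Li}.
By Theorem~\ref{thm:main}(a) and \eqref{eq:model}, the possible values of $\rho=\|\Res(P)\|_{\F}$ are exactly those with
$0\le4\rho^2\le\sum_{i=1}^m\Delta_i^2$.

\begin{theorem}\label{thm:lower}
Let $H$ be Hermitian with $\lambda_1>\lambda_n$, let $P\in\STM{k}{n}$, and put $\rho=\|\Res(P)\|_{\F}$.
Let $t,\tau\in[0,\Delta_1]$ be the unique solutions of
\begin{equation}\label{eq:levels}
\sum_{i:\,\Delta_i>t}\Big(\Delta_i^2-\frac{t^4}{\Delta_i^2}\Big)=4\rho^2,\qquad
\sum_{i:\,\Delta_i>\tau}\big(\Delta_i^2-\tau^2\big)=4\rho^2,
\end{equation}
where $i$ runs over $1,\ldots,m$. Then, for every $k$-dimensional invariant subspace $\cX$ of $H$,
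\begin{equation}\label{eq:opt-dist}
\dist_{\F}(\cR(P),\cX)^2\ge\frac12\sum_{i:\,\Delta_i>t}\Big(1-\frac{t^2}{\Delta_i^2}\Big),
\end{equation}
and
\begin{equation}\label{eq:opt-eta}
\eta(P)\ge\frac12\sum_{i=1}^m(\Delta_i-\tau)_+.
\end{equation}
For each such $H$ and each possible value of $\rho$, each bound is attained by some $P$ with that residual norm,
with $\cX=\cR(P_*)$ in \eqref{eq:opt-dist}.
If $\rho>0$, the right-hand sides are strictly larger than $\rho^2/\Delta_1^2$ and $\rho^2/\Delta_1$, respectively.
\end{theorem}

\begin{proof}
On $[0,\Delta_1]$, both left-hand sides in \eqref{eq:levels} decrease continuously and strictly from $\sum_i\Delta_i^2$ to $0$.
So $t$ and $\tau$ exist and are unique. For $y\in[0,1]^m$ put
$$
f(y)=\sum_{i=1}^m\Delta_i^2y_i(1-y_i)=\|\Res(P_y)\|_{\F}^2.
$$
Let $x$ be as in Theorem~\ref{thm:main}, so that $f(x)\ge\rho^2$.
If $f(y)=\rho^2$, then expanding $f(x)-f(y)\ge0$ gives
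\begin{equation}\label{eq:expand}
\sum_i\Delta_i^2(x_i-y_i)^2\le\sum_i\Delta_i^2(1-2y_i)(x_i-y_i).
\end{equation}

First take $y_i=\frac12(1-t^2/\Delta_i^2)$ if $\Delta_i>t$, and $y_i=0$ otherwise. Then $f(y)=\rho^2$ by \eqref{eq:levels}.
If $\Delta_i>t$, then $\Delta_i^2(1-2y_i)=t^2$. For the other indices, $\Delta_i^2(1-2y_i)\le t^2$ and $x_i-y_i\ge0$.
So the right-hand side of \eqref{eq:expand} is at most $t^2\sum_i(x_i-y_i)$.
For $t>0$ this yields $\sum_ix_i\ge\sum_iy_i$. For $t=0$ it yields $x_i=y_i$ whenever $\Delta_i>0$, with the same conclusion.
Theorem~\ref{thm:main}(d) now gives \eqref{eq:opt-dist}, and $P_y$ attains it.

Next take $y_i=\frac12(1-\tau/\Delta_i)$ if $\Delta_i>\tau$, and $y_i=0$ otherwise. Again $f(y)=\rho^2$.
This time $\Delta_i^2(1-2y_i)\le\tau\Delta_i$, with equality whenever $y_i>0$.
So the right-hand side of \eqref{eq:expand} is at most $\tau\sum_i\Delta_i(x_i-y_i)$.
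As before, we get $\sum_i\Delta_ix_i\ge\sum_i\Delta_iy_i$ both for $\tau>0$ and for $\tau=0$.
Theorem~\ref{thm:main}(b) gives \eqref{eq:opt-eta}, and $P_y$ attains it.

Finally, if $f(y)=\rho^2>0$, then
$\rho^2<\sum_i\Delta_i^2y_i\le\Delta_1\sum_i\Delta_iy_i\le\Delta_1^2\sum_iy_i$. This proves the last assertion.
\end{proof}

If exactly $\ell$ of the $\Delta_i$ exceed $t$, we can eliminate $t$ and write \eqref{eq:opt-dist} as
$$
\dist_{\F}(\cR(P),\cX)^2\ge\frac12\Bigg[\ell-\sqrt{\Big(\sum_{i=1}^{\ell}\Delta_i^2-4\rho^2\Big)\sum_{i=1}^{\ell}\Delta_i^{-2}}\ \Bigg].
$$
As $\rho\to0$ this agrees with \eqref{eq:Li} to leading order, because the constant there is sharp in that limit.
For larger residuals the gain can grow with the dimension. Suppose $\Delta_1=1$, $\Delta_2=\cdots=\Delta_m=\delta>0$,
and $\rho$ is maximal. Then \eqref{eq:Li} gives $d^2\ge[1+(m-1)\delta^2]/4$, which tends to $\frac14$ as $\delta\to0$,
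whereas \eqref{eq:opt-dist} gives $d^2\ge m/2$.

There is also a gain when only $\Delta_1$ is known. With $s=\min\{\dist_{\F}(\cR(P),\cX)^2,m/2\}$ we have $\sum_ix_i\le s$.
The Cauchy--Schwarz inequality and the monotonicity of $z(1-z/m)$ on $[0,m/2]$ then give
$$
\rho^2\le\Delta_1^2\sum_ix_i(1-x_i)\le(\lambda_1-\lambda_n)^2\,s\,(1-s/m).
$$

We turn to the second inequality in \eqref{eq:Li}. Item (a) below is an elementary refinement, whose case $\ell=0$
is the bound of \cite{kove}. Item (b) uses only $m$ and quantities that already appear in \eqref{eq:Li}.

\begin{theorem}\label{thm:upper}
Let $H$ be Hermitian with $\gamma=\lambda_k-\lambda_{k+1}>0$, and put $\Delta=\lambda_1-\lambda_n$.
For $P\in\STM{k}{n}$, let $\rho$, $d$ and $\eta$ be as in \eqref{eq:three}.
\begin{enumerate}[{\rm (a)}]
\item We have
      \begin{equation}\label{eq:knap}
      d^2\le\min_{0\le\ell<m}\Big[\ell+\frac{\eta-(\gamma_1+\cdots+\gamma_\ell)}{\gamma_{\ell+1}}\Big].
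      \end{equation}
      Equality is attained for each such $H$ and each $\eta\in[0,\gamma_1+\cdots+\gamma_m]$.
\item We have
      \begin{equation}\label{eq:joint}
      d^2\le\frac{(\gamma+\Delta)\eta-\rho^2-\eta^2/m}{\gamma\Delta}
      =\frac{\eta}{\gamma}-\frac{\rho^2+\eta^2/m-\gamma\eta}{\gamma\Delta}.
      \end{equation}
      If $n\ge3k$, then for any $0<\gamma<\Delta$ there is an $H$ with these parameters for which equality is attained at every pair
      $(d,\eta)$ with $d^2\le k$ and $\gamma d^2\le\eta\le\Delta d^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_i$ be the angles between $\cR(P)$ and $\cR(P_*)$.
The bracket in \eqref{eq:eta-layers} equals $\tr(I_r-G_r)$ for $r\le k$, and $\tr(K_r)$ for $r\ge k$.
These matrices arise from $I_k-G_k$ and $K_k$, respectively, by deleting $|r-k|$ rows and the corresponding columns.
By interlacing and \eqref{eq:sub}, the bracket is at least $\sum_{i>|r-k|}\sin^2\theta_i$.
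Since $\sum_{r:\,|r-k|<i}w_r=\gamma_i$, we obtain $\eta\ge\sum_{i=1}^m\gamma_i\sin^2\theta_i$.
As the $\gamma_i$ increase, it follows that, for $0\le\ell<m$,
$$
\eta-\gamma_{\ell+1}d^2\ge\sum_{i=1}^m(\gamma_i-\gamma_{\ell+1})\sin^2\theta_i\ge\sum_{i=1}^{\ell}(\gamma_i-\gamma_{\ell+1}).
$$
This is \eqref{eq:knap}. For equality, choose $\ell$ with $\sum_{i\le\ell}\gamma_i\le\eta\le\sum_{i\le\ell+1}\gamma_i$.
In $P_*$, replace $u_{k+1-i}$ by $u_{k+i}$ for $i\le\ell$. Then rotate $u_{k-\ell}$ towards $u_{k+\ell+1}$
through the angle whose squared sine is $(\eta-\sum_{i\le\ell}\gamma_i)/\gamma_{\ell+1}$.

For (b), keep $P$, $P_*$ and the numbers $\gamma$, $\Delta$, $d$ fixed. For a Hermitian matrix $M$ define
\begin{align*}
e(M)&=\tr(P_*^{\HH}MP_*)-\tr(P^{\HH}MP),\\
\Psi(M)&=\|(I-PP^{\HH})MP\|_{\F}^2+\frac{e(M)^2}{m}-(\gamma+\Delta)e(M)+\gamma\Delta d^2.
\end{align*}
We must show $\Psi(H)\le0$. The function $\Psi$ is convex, and adding a real multiple of $I$ to $M$ does not change it.
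In \eqref{eq:layers} we have $w_k=\gamma$ and $\sum_{r\ne k}w_r=\Delta-\gamma$. Hence $H-\lambda_nI$ is a convex combination
of the matrices
$$
H_r=\gamma E_k+(\Delta-\gamma)E_r\qquad(1\le r<n),
$$
and it suffices to prove $\Psi(H_r)\le0$.

If $r\le k$, then $H_r=P_*AP_*^{\HH}$ for a diagonal matrix $A$, and we set $X=I_k-G_k$.
If $r>k$, then $H_r=\Delta I-WAW^{\HH}$ with $W=[u_{k+1},\ldots,u_n]$ and $A$ diagonal, and we set $X=K_k$.
In both cases each diagonal entry of $A$ is $\gamma$ or $\Delta$. By \eqref{eq:sub}, $X\succeq0$, $\rank(X)\le m$ and $\tr(X)=d^2$.
Using $\|(I-PP^{\HH})MP\|_{\F}^2=\tr(P^{\HH}M^2P)-\|P^{\HH}MP\|_{\F}^2$, we find in both cases
$$
e(H_r)=\tr(XA),\qquad\|(I-PP^{\HH})H_rP\|_{\F}^2=\tr(XA^2)-\tr(XAXA).
$$
The Hermitian matrix $A^{1/2}XA^{1/2}$ has rank at most $m$, so $\tr(XAXA)\ge[\tr(XA)]^2/m$. Therefore
$$
\Psi(H_r)\le\tr\big(X(A-\gamma I)(A-\Delta I)\big)=0.
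$$

For equality when $n\ge3k$, in which case $m=k$, take
$$
H=\diag(0_k,-\gamma I_k,-\Delta I_{n-2k}),\qquad
P=\big[\sqrt{1-a-b}\,I_k,\ \sqrt a\,I_k,\ \sqrt b\,I_k,\ 0\big]^{\HH},
$$
where $a,b\ge0$ and $a+b\le1$. Then $d^2=k(a+b)$, $\eta=k(\gamma a+\Delta b)$ and
$\rho^2=k(\gamma^2a+\Delta^2b)-\eta^2/k$. These values give equality in \eqref{eq:joint}, and they cover all the stated pairs $(d,\eta)$.
\end{proof}

The bound \eqref{eq:joint} is smaller than the bound $\eta/\gamma$ from \eqref{eq:Li} exactly when $\rho^2+\eta^2/m>\gamma\eta$.
The gain can persist for arbitrarily small errors. For any $H$ as in the theorem and $P=P_x$ with $x=(d^2,0,\ldots,0)$,
we have $\eta/\gamma=(\Delta/\gamma)d^2$, while the right-hand side of \eqref{eq:joint} is $d^2+(\Delta/\gamma)(1-1/m)d^4$.

\section{Orthonormal Polar Factor}\label{sec:polar}

Let $B\in\bbC^{n\times k}$ have rank $k$ and thin SVD $B=U\diag(\sigma_1,\ldots,\sigma_k)V^{\HH}$, where now
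$U=[u_1,\ldots,u_k]$ and $\sigma_1\ge\cdots\ge\sigma_k>0$. Its polar decomposition is $B=P_*\Lambda$, with $P_*=UV^{\HH}$
and $\Lambda\succ0$. Given $P\in\STM{k}{n}$, let $\theta_i$ be the angles between $\cR(P)$ and $\cR(P_*)$.
In this section,
$$
\rho=\|B-P(P^{\HH}B)\|_{\F},\qquad d^2=\sum_{i=1}^k\sin^2\theta_i,\qquad\eta=\|B\|_{\tr}-\Re\tr(P^{\HH}B).
$$
With $\epsilon=\sqrt{2\eta/\sigma_k}$, Li \cite[Theorem~4.1]{li26} proved $\rho/\sigma_1\le d\le\epsilon$.
He also proved $\|P-P_*\|_{\F}\le\epsilon$ when $\cR(P)=\cR(P_*)$, and
\begin{equation}\label{eq:Li-b}
\|P-P_*\|_{\F}\le\Big(1+\frac{2\sigma_1}{\sigma_k+\sigma_k(P^{\HH}B)}\Big)\epsilon\qquad\mbox{when $P^{\HH}B\succ0$}.
\end{equation}
In fact $\|P-P_*\|_{\F}\le\epsilon$ holds without either condition; for real matrices this is due to Hu and Ye
\cite[Theorem~A.3]{huye}.

The extremal approximations are again made of plane rotations. Choose a set $J\subset\{1,\ldots,k\}$ of $m$ indices,
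orthonormal vectors $z_i\perp\cR(B)$ and angles $\phi_i\in[0,\pi/2]$ for $i\in J$.
Replace the column $u_i$ of $U$ by $\cos\phi_i\,u_i+\sin\phi_i\,z_i$ for $i\in J$, and multiply on the right by $V^{\HH}$.
The resulting $P$ has
\begin{equation}\label{eq:polar-model}
\rho^2=\sum_{i\in J}\sigma_i^2\sin^2\phi_i,\qquad d^2=\sum_{i\in J}\sin^2\phi_i,\qquad\eta=\sum_{i\in J}\sigma_i(1-\cos\phi_i).
\end{equation}
The next lemma is the counterpart of Theorem~\ref{thm:main}.

\begin{lemma}\label{lm:polar}
Let $\rank(B)=k$ and $P\in\STM{k}{n}$. There are angles $\phi_i\in[0,\theta_i]$, $1\le i\le m$, such that
$$
\sum_{i=1}^m\sigma_i(1-\cos\phi_i)\le\|B\|_{\tr}-\|P^{\HH}B\|_{\tr}\le\eta
$$
and, for every unitarily invariant norm,
$$
\|B-P(P^{\HH}B)\|_{\ui}\le\|\diag(\sigma_1\sin\phi_1,\ldots,\sigma_m\sin\phi_m)\|_{\ui}.
$$
\end{lemma}

\begin{proof}
Let $U_r$ and $V_r$ consist of the first $r$ columns of $U$ and $V$, and put $w_r=\sigma_r-\sigma_{r+1}$ with $\sigma_{k+1}=0$.
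Then $B=\sum_{r=1}^kw_rU_rV_r^{\HH}$. For $i\le r$, define $\psi_i^{(r)}\in[0,\pi/2]$ by
$\sin\psi_i^{(r)}=\sigma_i((I-PP^{\HH})U_r)$. The singular values of $P^{\HH}U_r$ are the $\cos\psi_i^{(r)}$.
Deleting columns does not increase singular values, so $\psi_i^{(r)}\le\theta_i$.
Define $\phi_i\in[0,\pi/2]$ by the weighted average
$$
\cos\phi_i=\frac1{\sigma_i}\sum_{r=i}^kw_r\cos\psi_i^{(r)}\qquad(1\le i\le k).
$$
Then $\phi_i\le\theta_i$, and in particular $\phi_i=0$ for $i>m$. The triangle inequality gives
$$
\Re\tr(P^{\HH}B)\le\|P^{\HH}B\|_{\tr}\le\sum_{r=1}^kw_r\sum_{i=1}^r\cos\psi_i^{(r)}=\sum_{i=1}^k\sigma_i\cos\phi_i,
$$
which proves the first claim. Since $\sqrt{1-c^2}$ is concave in $c$, we also have, for $1\le j\le k$,
$$
\sum_{i=1}^j\sigma_i\big((I-PP^{\HH})B\big)\le\sum_{i=1}^j\sum_{r=i}^kw_r\sin\psi_i^{(r)}\le\sum_{i=1}^j\sigma_i\sin\phi_i.
$$
This proves the second claim.
\end{proof}

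\begin{theorem}\label{thm:polar-opt}
Let $B\in\bbC^{n\times k}$ have rank $k$. For every $P\in\STM{k}{n}$ and every $t\ge0$,
\begin{align}
\rho^2&\le t\,d^2+\sum_{i=1}^m(\sigma_i^2-t)_+,\label{eq:p1}\\
\rho^2&\le2t\eta+\sum_{i=1}^m(\sigma_i-t)_+^2,\label{eq:p2}\\
d^2&\le2t\eta+\sum_{i=k-m+1}^k(1-t\sigma_i)_+^2,\label{eq:p3}\\
\|P-P_*\|_{\F}^2&\le2t\eta+4\sum_{i=1}^k(1-t\sigma_i)_+.\label{eq:p4}
\end{align}
These bounds are optimal for each $B$, in the following sense. For any $c>0$, the maximum of $\rho^2$ over all $P$ with $d^2\le c$
equals the infimum over $t\ge0$ of the right-hand side of \eqref{eq:p1}, with $c$ in place of $d^2$.
The same holds for the left-hand sides of \eqref{eq:p2}--\eqref{eq:p4}, with the constraint $\eta\le c$ and with $c$ in place of $\eta$.
\end{theorem}

\begin{proof}
We claim that, for $c\ge0$, the four constrained maxima are the values of the following concave programs, in the same order:
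$$
\begin{array}{lll}
\mbox{maximize}&\mbox{subject to}&\mbox{variables}\\[3pt]
\sum\sigma_i^2y_i&\sum y_i\le c&y_i\in[0,1],\quad 1\le i\le m,\\[2pt]
\sum\sigma_i^2y_i(2-y_i)\quad&\sum\sigma_iy_i\le c\quad&y_i\in[0,1],\quad 1\le i\le m,\\[2pt]
\sum y_i(2-y_i)&\sum\sigma_iy_i\le c&y_i\in[0,1],\quad k-m<i\le k,\\[2pt]
2\sum y_i&\sum\sigma_iy_i\le c&y_i\in[0,2],\quad 1\le i\le k.
\end{array}
$$
Each feasible point of the first three programs is realized by some $P$ through \eqref{eq:polar-model},
with $y_i=\sin^2\phi_i$ in the first and $y_i=1-\cos\phi_i$ in the other two.
Conversely, for the first two, Lemma~\ref{lm:polar} turns any feasible $P$ into a feasible point with objective at least $\rho^2$.
For the third we take $y_i=1-\cos\theta_{k+1-i}$, whose objective is $d^2$.
It is feasible because, as observed in \cite{li26}, von Neumann's trace inequality
$|\tr(MN)|\le\sum_i\sigma_i(M)\sigma_i(N)$ with $M=P^{\HH}P_*$ and $N=\Lambda$ gives
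$\eta\ge\sum_{i=1}^k\sigma_i(1-\cos\theta_{k+1-i})$.

For the fourth program, write $PV=[p_1,\ldots,p_k]$ and $y_i=1-\Re(p_i^{\HH}u_i)\in[0,2]$.
Then $\eta=\sum_i\sigma_iy_i$ and $\|P-P_*\|_{\F}^2=2\sum_iy_i$.
Every $y\in[0,2]^k$ occurs, since we may take $p_i=\zeta_iu_i$ with $|\zeta_i|=1$ and $\Re\zeta_i=1-y_i$.
This proves the claim.

Attach the multiplier $t$ to the constraint in the first program, and $2t$ in the others. The Lagrangians separate, and
\begin{align*}
\max_{0\le y\le1}(\sigma^2-t)y&=(\sigma^2-t)_+,&
\max_{0\le y\le1}[\sigma^2y(2-y)-2t\sigma y]&=(\sigma-t)_+^2,\\
\max_{0\le y\le2}2(1-t\sigma)y&=4(1-t\sigma)_+,&
\max_{0\le y\le1}[y(2-y)-2t\sigma y]&=(1-t\sigma)_+^2.
\end{align*}
Weak duality, with $c=d^2$ or $c=\eta$, gives \eqref{eq:p1}--\eqref{eq:p4}.
For $c>0$ each program is strictly feasible, so its value equals the infimum of its dual function
by Slater's theorem \cite[Section~5.2.3]{bova}.
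\end{proof}

The choices $t=\sigma_1^2$ in \eqref{eq:p1} and $t=1/\sigma_k$ in \eqref{eq:p3} and \eqref{eq:p4} return the bounds
$\rho/\sigma_1\le d\le\epsilon$ and $\|P-P_*\|_{\F}\le\epsilon$. Unlike these, \eqref{eq:p3} and \eqref{eq:p4} remain informative
when a few singular values are very small.

We finally return to the case $P^{\HH}B\succ0$. Following Teng and Li \cite{teli}, the proof of \eqref{eq:Li-b} bounds
$\|P-P_*\|_{\F}$ by $\|2\sin(\Theta/2)\|_{\F}$ times the factor in parentheses, which is at least $1+\sigma_1/\sigma_k$.
Estimates for polar factors that avoid the condition number are known for multiplicative perturbations \cite{li97}.
In the present problem the worst case can be found exactly.

We use the following theorem of Horn \cite{horn}.
If $c_1\ge\cdots\ge c_k>0$ and $\nu_1\ge\cdots\ge\nu_k>0$ satisfy $\prod_{i\le j}\nu_i\le\prod_{i\le j}c_i$ for all $j$,
with equality for $j=k$, then some $k\times k$ matrix has singular values $c_i$ and eigenvalues $\nu_i$.

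\begin{theorem}\label{thm:aligned}
Let $B\in\bbC^{n\times k}$ have rank $k$, and let $P\in\STM{k}{n}$ satisfy $P^{\HH}B\succeq0$. Then
\begin{equation}\label{eq:aligned}
\|P-P_*\|_{\F}^2\le2k\bigg[1-\Big(\prod_{i=1}^k\cos\theta_i\Big)^{1/k}\bigg].
\end{equation}
For any admissible angles with $\theta_1<\pi/2$, the right-hand side is the supremum of $\|P-P_*\|_{\F}^2$ over all pairs $(B,P)$
that have these angles and satisfy $P^{\HH}B\succ0$.
\end{theorem}

\begin{proof}
Put $g=(\prod_i\cos\theta_i)^{1/k}$ and $M=P^{\HH}P_*=(P^{\HH}B)\Lambda^{-1}$.
The matrix $M$ is similar to $\Lambda^{-1/2}(P^{\HH}B)\Lambda^{-1/2}\succeq0$. So its eigenvalues are nonnegative,
and their product is $|\det M|=g^k$. The arithmetic--geometric mean inequality gives $\tr(M)\ge kg$.
Since $\|P-P_*\|_{\F}^2=2k-2\Re\tr(M)$, this proves \eqref{eq:aligned}.

Now prescribe the angles and put $c_i=\cos\theta_{k+1-i}>0$. We first construct a diagonalizable matrix $M$ with
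singular values $c_i$, positive eigenvalues, and trace arbitrarily close to $kg$.
If all $c_i$ are equal, take $M=gI_k$. Otherwise $\prod_{i\le j}c_i>g^j$ for $1\le j<k$.
For small $\delta>0$, the distinct numbers $\nu_i=g\,e^{\delta(k+1-2i)}$ then satisfy the hypothesis of Horn's theorem.
That theorem supplies $M$, and $\tr(M)\to kg$ as $\delta\to0$.

Write $M=YDY^{-1}$ with $D\succ0$ diagonal. The matrix $I-MM^{\HH}\succeq0$ has rank at most $m\le n-k$,
so it equals $T^{\HH}T$ for some $T\in\bbC^{(n-k)\times k}$. Set
$$
P_*=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad P=\begin{bmatrix}M^{\HH}\\T\end{bmatrix},\qquad B=P_*\,YY^{\HH}.
$$
Then $P\in\STM{k}{n}$, and $P_*$ is the orthonormal polar factor of $B$. The angles are the prescribed ones because $P^{\HH}P_*=M$,
and $P^{\HH}B=YDY^{\HH}\succ0$. Finally, $\|P-P_*\|_{\F}^2=2k-2\tr(M)$ is arbitrarily close to $2k(1-g)$.
\end{proof}

If $\theta_1<\pi/2$, then $2k(1-g)\le-2k\log g=\sum_i\log(1+\tan^2\theta_i)\le\sum_i\tan^2\theta_i$.
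We also have $\Re\tr(M)\le\sum_i\cos\theta_i$. So whenever $P^{\HH}B\succ0$,
$$
\|2\sin(\Theta/2)\|_{\F}\le\|P-P_*\|_{\F}\le\|\tan\Theta\|_{\F}.
$$
The ratio of the two bounds tends to $1$ as $\theta_1\to0$, uniformly in $B$, $k$ and $n$.

\section{Concluding Remarks}\label{sec:concl}

For both trace maximization problems, the largest residual under upper bounds on the angles and the trace error comes from
independent plane rotations. This reduces the search for the best bounds to small concave programs, which we have
solved for each Hermitian matrix and for each tall matrix of full column rank.

Three questions remain open here. First, Theorem~\ref{thm:main}(d) holds for the Schatten exponents $p=2$ and $p=\infty$
and fails for $p<2$; we have not decided the range $2<p<\infty$. Second, \eqref{eq:sin2} holds for all angles to a top eigenspace,
but we have shown that it is attained only for prescribed angles up to $\pi/4$. Third, for $n\ge3k$ the bound \eqref{eq:joint}
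is sharp over all matrices with a given gap and spread, but we have not determined the largest $d$ for an individual $H$
when both $\rho$ and $\eta$ are prescribed.

\end{document}
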